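# Minimizing a Function That Is Pseudo-convex Only on a Convex Body: The Optimal Dimension-Free Rates $N^{-3/4}$ and $N^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the minimization of a function that is pseudo-convex on a compact convex set and can be evaluated only at feasible points. The set has diameter at most $R$ and contains a ball of radius $r$. We give an adaptive method of conditional gradient type that uses $O(N)$ evaluations of the function and its gradient and $O(N^2)$ linear subproblems. If the gradient is $L$-Lipschitz, its error is $O\big(LR^2(R^2/(r^2N))^{3/4}\big)$. We prove that this is optimal: for $R\ge 6r$ and $N\ge R^2/r^2$, there is a set of dimension $O(N)$ on which no randomized method with $N$ feasible queries improves it by more than a constant factor. If the Lipschitz condition is replaced by the one-sided Condition A and a bound on the gradient, the optimal order drops to $N^{-1/2}$, however small the constant in Condition A is.

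**Keywords** Pseudo-convex function · Condition A · Conditional gradient · Adaptation · Rate of convergence · Lower complexity bounds

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

The conditional gradient method (CGM) of Frank and Wolfe [2] minimizes a smooth convex function over a compact convex set with the rate $O(1/N)$. Pseudo-convex functions [3] keep the property that stationary points are global minimizers, so it is natural to ask which rate survives. Such functions are often pseudo-convex only on the feasible set or near it. For example, the ratio of a convex function to a positive affine function cannot be continued across the zeros of its denominator. We first review the closest work.

In [1], Gabidullina proposes an adaptive CGM for pseudo-convex objectives. In place of a Lipschitz gradient she uses the weaker Condition A, which bounds the curvature only from above. The rate $O(1/N)$ is proved in [1, Theorem 3.4] under the additional hypothesis that the iterates satisfy

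$$\theta\,(f(x)-f^*)\le\langle g(x),x-x^*\rangle \tag{1}$$

with a fixed $\theta>0$. Here $g$ is the gradient and $x^*$ is a minimizer. The constant in the rate grows as $\theta^{-2}$, and pseudo-convexity gives no lower bound on $\theta$. This leaves two questions. What rate does pseudo-convexity alone guarantee? Is Condition A as useful as a Lipschitz gradient?

Inequality (1) is now called quasar-convexity. Rates for CGM under this hypothesis, or under star-convexity, are obtained in [4–6], and [4] also gives an accelerated method for constrained problems. The analysis of quasi-convex objectives in [7] assumes a strongly convex feasible set and a lower bound on the gradient norm. The result of [8] for non-convex objectives bounds a measure of stationarity, not the error in the function value.

Without (1), the standard tool is the normalized gradient method [9–11], which has the rate $O(N^{-1/2})$ for Lipschitz continuous quasi-convex functions. For smooth unconstrained problems it has the rate $O(1/N)$ [9, 12], but the proof uses a ball around a minimizer at which the gradient vanishes. To our knowledge, no dimension-free rate better than $O(N^{-1/2})$ was known when the minimizer may lie on the boundary and the function is pseudo-convex only on the feasible set.

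We answer both questions. Let the feasible set have diameter at most $R$ and contain a ball of radius $r$. We show that, up to absolute constants, the best dimension-free error bounds after $N$ feasible queries are the following.

| Assumptions on the pseudo-convex objective | Optimal error |
|---|---|
| Condition A with any $\mu>0$, gradient norm at most $\gamma$ | $\gamma R\,\big(R^2/(r^2N)\big)^{1/2}$ |
| $L$-Lipschitz gradient | $LR^2\big(R^2/(r^2N)\big)^{3/4}$ |

One algorithm attains both bounds on every such set (Theorem 3.1). It needs only $R$ and $N$, and it accesses the set through $O(N^2)$ linear subproblems. The lower bounds (Theorem 4.1) hold for $R\ge6r$ and $N\ge R^2/r^2$ on suitable sets of dimension $O(N)$. They apply to randomized methods that know the set completely.

Thus Condition A does not improve on the order available without any smoothness, while a Lipschitz gradient improves it to $N^{-3/4}$. In neither class is there a bound $O(1/N)$ that depends only on the listed parameters, so some hypothesis such as (1) is necessary for a uniform rate of that order. Optimality refers to the number of evaluations of the objective, not to the number of linear subproblems.

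The main new tool is an alternative proved in Theorem 2.1. At a point with relative error $h$, either (1) holds with $\theta$ of order $h^{1/3}$, or the Lebesgue set contains a copy of the whole feasible set, scaled by a factor of order $h^{2/3}$. Normalized steps deal with the second case and ordinary gradient steps with the first. The components of the algorithm are known, and we credit them in Sect. 3.

Section 2 contains the definitions and the alternative. Section 3 presents the algorithm and its rates, Sect. 4 proves the lower bounds, and Sect. 5 concludes.

## 2 Definitions and Preliminaries

We consider the problem

$$\min_{x\in D}f(x),$$

where $D\subset\mathbb R^n$ is compact and convex, has Euclidean diameter at most $R$, and contains a ball of radius $r>0$. The function $f$ is continuously differentiable near $D$, with gradient $g$. We write $f^*$ for the optimal value and fix a minimizer $x^*$. The Lebesgue set of $x$ is $M_D(f,x)=\{y\in D: f(y)\le f(x)\}$, and $t_+=\max\{t,0\}$.

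**Definition 2.1** (*pseudo-convexity* [3]) The function $f$ is pseudo-convex on a convex set if, for all $x,y$ in this set,

$$f(y)<f(x)\ \Rightarrow\ \langle g(x),y-x\rangle<0 .$$

**Definition 2.2** (*Condition A* [1], *quadratic case*) The function $f$ satisfies Condition A with constant $\mu$ if, for all $x,y\in D$ and $\alpha\in[0,1]$,

$$f(\alpha x+(1-\alpha)y)\ge\alpha f(x)+(1-\alpha)f(y)-\alpha(1-\alpha)\mu\|x-y\|^2 .$$

Concave functions satisfy this inequality with $\mu=0$. Functions with an $L$-Lipschitz gradient satisfy it with $\mu=L/2$ [1, Theorem 2.2].

For $\mu,\gamma,L>0$ we define two classes of functions that are pseudo-convex on $D$:

- $\mathcal A(\mu,\gamma)$ consists of those satisfying Condition A with constant $\mu$ and $\|g\|\le\gamma$ on $D$;
- $\mathcal L(L)$ consists of those whose gradient is $L$-Lipschitz on $D$.

We shall use the following elementary description of pseudo-convexity.

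**Lemma 2.1** (Sign of the derivative) *A continuously differentiable function is pseudo-convex on a convex set if and only if the sign of its derivative is nondecreasing along every segment in the set.*

***Proof*** Sufficiency follows by integration. For necessity, let $\varphi$ be the restriction of the function to a segment. Suppose that $t_1<t_2$ and $\varphi'(t_1)\ge0\ge\varphi'(t_2)$, with at least one inequality strict. By pseudo-convexity, both $t_1$ and $t_2$ minimize $\varphi$ on $[t_1,t_2]$. Since $\varphi$ is not constant there, it has an interior maximizer. This point is stationary but is not a minimizer, a contradiction. □

The lemma has three consequences. The Lebesgue sets of a pseudo-convex function are convex. Also,

$$f(y)\le f(x)\ \Rightarrow\ \langle g(x),y-x\rangle\le0 . \tag{2}$$

Finally, if a hyperplane cuts $D$ into two closed parts and a continuously differentiable function is pseudo-convex on each of them, then it is pseudo-convex on $D$.

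**Theorem 2.1** (A small slope forces a thick Lebesgue set) *Let $f\in\mathcal L(L)$, $x\in D$ and $0<m\le1$. If*

$$f(x)-f^*\ge600\,m^{3/2}LR^2,\qquad \langle g(x),x-x^*\rangle\le m^2LR^2,$$

*then*

$$\Big(1-\frac m2\Big)\frac{x+x^*}{2}+\frac m2\,D\ \subseteq\ M_D(f,x).$$

***Proof*** After shifting and scaling $f$, we may assume that $f^*=0$ and $LR^2=1$. Put $h=f(x)$ and $\delta=\langle g(x),x-x^*\rangle$. The Lipschitz condition gives $h\le\delta+1/2$. Hence $599\,m^{3/2}\le1/2$, and so $m<1/64$.

Fix $w\in D$. For $a,s\in[0,1]$ define

$$y_a=x^*+a(x-x^*),\qquad \varphi_a(s)=f\big((1-s)y_a+sw\big),\qquad \Lambda(a)=\varphi_a'(0).$$

Then

$$\varphi_a(0)\le h,\qquad |\varphi_a'(s)-\Lambda(a)|\le s. \tag{3}$$

It suffices to find $a$ with $\varphi_a(m)\le h$. Indeed, the number $a'=1-m/2-(1-m)a$ lies in $[0,1]$. The midpoint of $(1-m)y_a+mw$ and $y_{a'}$ equals $(1-m/2)y_{1/2}+(m/2)w$, and it belongs to the convex set $M_D(f,x)$.

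Suppose, on the contrary, that

$$\varphi_a(m)>h\quad\text{for all }a\in[0,1]. \tag{4}$$

*Part 1. The slopes at the endpoints.* Put $p=\Lambda(0)$. By (3) and (4),

$$h<\varphi_0(m)\le mp+m^2/2\le mp+h/2 .$$

Therefore

$$p>\frac{h}{2m}\ge300\sqrt m. \tag{5}$$

The number $s_*=h/(2p)$ is less than $m$, so $\varphi_0(s_*)\le h/2+m^2/2\le h$. Applying (2) to $y=(1-s_*)x^*+s_*w$ gives $s_*\Lambda(1)\le(1-s_*)\delta\le m^2$. Consequently,

$$\Lambda(1)_+\le\frac{2pm^2}{h}\le\frac{p\sqrt m}{300}. \tag{6}$$

*Part 2. Comparison of neighbouring scales.* Let $0<a\le1$ and $4m\le s\le1$. Put $\lambda=1/(4-3s)$ and $s'=\lambda s$, so that $s/4\le s'\le s$. Direct calculation shows that

$$(1-s')y_{a/4}+s'w=(1-\lambda)x^*+\lambda\big((1-s)y_a+sw\big).$$

The Lebesgue sets are convex and contain $x^*$, so $\varphi_{a/4}(s')\le\varphi_a(s)$. By (3) and (4),

$$h+(s'-m)\Lambda(a/4)-\frac{s^2}{2}\ \le\ \varphi_{a/4}(s')\ \le\ \varphi_a(s)\ \le\ h+s\Lambda(a)+\frac{s^2}2 .$$

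It follows that

$$\Big(1-\frac{4m}{s}\Big)\,\frac a4\,\Lambda(a/4)_+\le a\Lambda(a)_++as. \tag{7}$$

*Part 3. Iteration.* Let $J$ be the least integer with $4^{-J}\le\sqrt m$. Then $4^{-J}>\sqrt m/4$. For $0\le j<J$ we use (7) with $a=4^{-j}$ and $s=16m\,2^j$. This choice is admissible because $s<16m^{3/4}<1$. For $u_j=4^{-j}\Lambda(4^{-j})_+$ we obtain

$$(1-2^{-j-2})\,u_{j+1}\le u_j+16m\,2^{-j}.$$

Since $\prod_{j\ge0}(1-2^{-j-2})\ge1/2$, this gives $u_J\le2(u_0+32m)$. Together with (6),

$$\Lambda(4^{-J})\le\frac{2p}{75}+256\sqrt m. \tag{8}$$

*Part 4. The contradiction.* The Lipschitz condition gives $\langle g(x^*),x-x^*\rangle\le\delta+1\le2$. It also gives

$$\Lambda(a)\ge\langle g(x^*),w-y_a\rangle-a=p-a\langle g(x^*),x-x^*\rangle-a\ge p-3a .$$

Taking $a=4^{-J}$ and using (8), we find $\frac{73}{75}p\le259\sqrt m$. Thus $p<267\sqrt m$, contrary to (5). □

For $\rho>0$, define the lowest level at which a ball of radius $\rho$ fits:

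$$t(\rho)=\inf\Big\{\max_{y\in B}f(y):\ B\subseteq D\text{ is a closed ball of radius }\rho\Big\},\qquad \inf\emptyset=+\infty .$$

**Corollary 2.1** (Gradient inequality below the level $t(\rho)$) *Let $f\in\mathcal L(L)$ and $2\rho/r\le m\le1$. If $x\in D$ satisfies*

$$f^*+600\,m^{3/2}LR^2<f(x)\le t(\rho),$$

*then $\langle g(x),x-x^*\rangle\ge m^2LR^2$.*

***Proof*** Suppose not, and move $x$ slightly toward $x^*$. By continuity, the new point $x'$ satisfies the hypotheses of Theorem 2.1. By pseudo-convexity, $f(x')<f(x)\le t(\rho)$. The theorem shows that $M_D(f,x')$ contains a ball of radius $mr/2\ge\rho$. This contradicts the definition of $t(\rho)$. □

## 3 Adaptive Algorithm and Its Convergence

Corollary 2.1 suggests two stages. The first uses normalized gradient steps, as in [9, 10], to reach the level $t(\rho)$ with $\rho$ of order $R/\sqrt N$. The second is a relaxation process, so it stays below this level. Its curvature parameter only increases, as in [1], and is estimated from observed function values, as in auto-conditioned methods [13]. Both stages replace projections by the inner conditional gradient procedure of Lan and Zhou [14].

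Fix an integer $N\ge1$ and put $\eta=R/\sqrt N$.

**Procedure** $\mathrm{CG}(x,q)$, for $x\in D$ and $q\in\mathbb R^n$

Start from $z=x$. Find a minimizer $y$ of $\langle z-q,\cdot\rangle$ over $D$ and put $G=\langle z-q,z-y\rangle$. If $G\le\eta^2$, return $z$. Otherwise, replace $z$ by $z+\min\{1,G/R^2\}(y-z)$ and repeat.

**Lemma 3.1** (Finiteness of the procedure) *The procedure solves at most $5N$ linear subproblems. Its output $z\in D$ satisfies*

$$\|z-q\|\le\|x-q\|,\qquad \langle z-q,z-y\rangle\le\eta^2\quad\forall y\in D. \tag{9}$$

***Proof*** Let $\Delta_i$ be the excess of $\frac12\|z-q\|^2$ over its minimum on $D$ after $i$ steps. Then $G\ge\Delta_i$, and

$$\Delta_{i+1}\le\Delta_i-\lambda G+\lambda^2R^2/2\quad\text{for all }\lambda\in[0,1].$$

The choice $\lambda=2/(i+2)$ gives $\Delta_i\le2R^2/(i+2)$ for $i\ge1$ by induction, so $\Delta_N<2\eta^2$. The choice $\lambda=1/N$ shows that every step decreases $\Delta_i$ by at least $\eta^2/(2N)$. Hence fewer than $4N$ steps follow the first $N$. The inequalities (9) come from this monotonicity and the stopping test. □

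**Algorithm**

**Step 0.** Choose $x_0\in D$.

**Step 1** (normalized stage). For $k=0,\dots,N-1$, return $x_k$ if $g(x_k)=0$. Otherwise, set

$$x_{k+1}=\mathrm{CG}\Big(x_k,\ x_k-\eta\frac{g(x_k)}{\|g(x_k)\|}\Big).$$

**Step 2.** Let $z_0$ be a point with the least value of $f$ among $x_0,\dots,x_{N-1}$. Set $\varepsilon_0=0$.

**Step 3** (relaxation stage). For $k=0,\dots,N$, do the following.

- If $\varepsilon_k=0$, let $y_k$ minimize $\langle g(z_k),\cdot\rangle$ over $D$. Otherwise, set $y_k=\mathrm{CG}(z_k,\,z_k-g(z_k)/\varepsilon_k)$.
- Define $\kappa_k$ by
$$f(y_k)=f(z_k)+\langle g(z_k),y_k-z_k\rangle+\frac{\kappa_k}{2}\|y_k-z_k\|^2,$$
with $\kappa_k=0$ if $y_k=z_k$.
- If $\kappa_k\le\varepsilon_k$, set $z_{k+1}=y_k$ and $\varepsilon_{k+1}=\varepsilon_k$. Otherwise, set $\varepsilon_{k+1}=2\kappa_k$ and let $z_{k+1}$ be whichever of $z_k,y_k$ has the smaller value of $f$.

**Step 4.** Return $z_{N+1}$.

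A point returned in Step 1 is optimal by pseudo-convexity. We exclude this case from now on.

**Lemma 3.2** (Result of the normalized stage) *If $f$ is pseudo-convex on $D$, then $f(z_0)\le t(2\eta)$.*

***Proof*** Otherwise, $f<f(z_0)$ on some ball in $D$ with center $c$ and radius $2\eta$. For $k<N$, put $e_k=g(x_k)/\|g(x_k)\|$. Pseudo-convexity, applied to the point $c+2\eta e_k$, gives $\langle e_k,x_k-c\rangle>2\eta$. By (9),

$$\|x_{k+1}-c\|^2\le\|x_k-\eta e_k-c\|^2+2\eta^2<\|x_k-c\|^2-\eta^2 .$$

Summation gives $\|x_N-c\|^2<R^2-N\eta^2=0$, which is impossible. □

**Lemma 3.3** (Result of the relaxation stage) *The sequence $f(z_k)$ is nonincreasing. If $f\in\mathcal L(L)$, then*

$$f(z_1)-f^*\le LR^2,\qquad \sum_{k=1}^N\langle g(z_k),z_k-x^*\rangle\le6LR^2 .$$

***Proof*** By (9), or by the choice of $y_k$ when $\varepsilon_k=0$,

$$\langle g(z_k),y_k-z_k\rangle+\frac{\varepsilon_k}2\|y_k-z_k\|^2\le0,\qquad \langle g(z_k)+\varepsilon_k(y_k-z_k),\,y_k-x^*\rangle\le\varepsilon_k\eta^2. \tag{10}$$

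The first inequality gives $f(y_k)\le f(z_k)$ when $\kappa_k\le\varepsilon_k$. Hence $f(z_{k+1})=\min\{f(z_k),f(y_k)\}$ in all cases.

Let $f\in\mathcal L(L)$. Then $\kappa_k\le L$ and $\varepsilon_k\le2L$. Since $\varepsilon_0=0$,

$$f(z_1)\le f(y_0)\le f(z_0)+\langle g(z_0),x^*-z_0\rangle+LR^2/2\le f^*+LR^2 .$$

Put $\delta_k=\langle g(z_k),z_k-x^*\rangle$. The second inequality in (10) and the definition of $\kappa_k$ yield

$$\delta_k\le f(z_k)-f(y_k)+\frac{\kappa_k-\varepsilon_k}{2}\|y_k-z_k\|^2+\frac{\varepsilon_k}{2}\big(\|z_k-x^*\|^2-\|y_k-x^*\|^2\big)+\varepsilon_k\eta^2 .$$

Let $\Psi_k=f(z_k)-f^*+\frac{\varepsilon_k}{2}\|z_k-x^*\|^2$. If $\kappa_k\le\varepsilon_k$, the right-hand side is at most $\Psi_k-\Psi_{k+1}+\varepsilon_k\eta^2$. Otherwise, it is at most $\Psi_k-\Psi_{k+1}+\frac32\kappa_kR^2+\varepsilon_k\eta^2$, and $\kappa_k\le\varepsilon_{k+1}-\varepsilon_k$. In both cases,

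$$\delta_k\le\Psi_k-\Psi_{k+1}+\tfrac32(\varepsilon_{k+1}-\varepsilon_k)R^2+\varepsilon_k\eta^2 .$$

Summing over $k=1,\dots,N$ gives $\sum_k\delta_k\le LR^2+\frac52\varepsilon_{N+1}R^2\le6LR^2$. □

**Theorem 3.1** (Rates of convergence) *Let $f$ be pseudo-convex on $D$. The algorithm evaluates $f$ and $g$ at no more than $2N+1$ points, all in $D$, and solves at most $5N(2N+1)$ linear subproblems. Its output $z$ satisfies the following.*

*(a) If $\|g\|\le\gamma$ on $D$, in particular if $f\in\mathcal A(\mu,\gamma)$, then*

$$f(z)-f^*\le2\gamma R\Big(\frac{R^2}{r^2N}\Big)^{1/2}.$$

*(b) If $f\in\mathcal L(L)$, then*

$$f(z)-f^*\le4800\,LR^2\Big(\frac{R^2}{r^2N}\Big)^{3/4}.$$

***Proof*** The counts follow from the description and Lemma 3.1. By Lemmas 3.2 and 3.3, $f(z)\le f(z_k)\le t(2\eta)$ for all $k$.

(a) Put $\lambda=2\eta/r$. The claimed bound is $\gamma R\lambda$, and it is trivial if $\lambda>1$. Otherwise, the set $(1-\lambda)x^*+\lambda D$ contains a ball of radius $2\eta$, and $f\le f^*+\gamma R\lambda$ on this set. Hence $t(2\eta)\le f^*+\gamma R\lambda$.

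(b) Put $m=4\eta/r$. The claimed bound is $600\,m^{3/2}LR^2$. If $m>1$, it follows from $f(z_1)-f^*\le LR^2$. Let $m\le1$. Since $r\le R/2$, we have $m^2\ge64/N$. By Lemma 3.3, some $k$ satisfies

$$\langle g(z_k),z_k-x^*\rangle\le6LR^2/N<m^2LR^2 .$$

Corollary 2.1 with $\rho=2\eta$ now gives $f(z_k)-f^*\le600\,m^{3/2}LR^2$. □

***Remark 3.1*** (Hypothesis (1) becomes a conclusion) Let $f\in\mathcal L(L)$, let $x\in M_D(f,z_0)$, and put $h=(f(x)-f^*)/(LR^2)$. Suppose that $600(4\eta/r)^{3/2}<h\le1$. Letting $m$ increase to $(h/600)^{2/3}$ in Corollary 2.1 shows that (1) holds at $x$ with $\theta=600^{-4/3}h^{1/3}$.

## 4 Lower Bounds on the Rate of Convergence

A *feasible method with $N$ queries* knows $D$ and chooses points $x_1,\dots,x_N\in D$ adaptively, possibly at random. At each point it receives the germ of $f$, which includes the value and all derivatives that exist. It then outputs a point $x_{N+1}\in D$. Its other computations are unrestricted, and its rules are defined for every history of answers.

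**Theorem 4.1** (Optimality of the rates) *There is an absolute constant $c>0$ with the following property. Let $R\ge6r>0$, and let $N\ge R^2/r^2$ be an integer. There is a compact convex set $D\subset\mathbb R^n$, $n=208(N+1)+1$, of diameter at most $R$ and containing a ball of radius $r$, such that for all $\mu,\gamma,L>0$ and every feasible method with $N$ queries:*

*(a) for some $f\in\mathcal A(\mu,\gamma)$, with probability at least $1/2$,*

$$f(x_{N+1})-f^*\ge c\,\gamma R\Big(\frac{R^2}{r^2N}\Big)^{1/2};$$

*(b) for some $f\in\mathcal L(L)$, with probability at least $1/2$,*

$$f(x_{N+1})-f^*\ge c\,LR^2\Big(\frac{R^2}{r^2N}\Big)^{3/4}.$$

We hide a sequence of signs that can be learned only a few at a time. This device goes back to Nemirovski and Yudin [15]; see also [16]. Here the signs select one of many vertices of $D$, and the objective is negative only near this vertex.

### 4.1 The Feasible Set

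By rescaling, we may assume that $R=3$, so that $r\le1/2$. Put

$$T=16(N+1),\qquad \beta=T^{-1/2},\qquad m=\frac{\beta}{240\,r}=\frac{R}{2880\,r\sqrt{N+1}}\le\frac1{2880}. \tag{11}$$

Choose unit vectors $p_\sigma\in\mathbb R^{12T}$, $\sigma\in\{-1,1\}^T$, whose pairwise inner products are at most $1/2$. Such vectors exist: for independent normalized random sign vectors, Hoeffding's inequality bounds the probability of failure by $4^Te^{-3T/2}<1$.

Write points as $x=(s,\xi,w)\in\mathbb R\times\mathbb R^T\times\mathbb R^{12T}$. Let $D$ be the convex hull of the points $a_\sigma=(0,\beta\sigma,p_\sigma)$ and the ball of radius $r$ centered at $(1,0,0)$. All these points have norm at most $3/2$, so the diameter of $D$ is at most $3$.

Define the affine function $b=b_\sigma(x)=1-\langle p_\sigma,w\rangle$. On $D$ we have $|\xi_j|\le1$ and

$$0\le s\le3b\le6,\qquad \sigma_j\xi_j\ge\beta(1-4b)-2rs,\qquad b_\sigma+b_{\sigma'}\ge\tfrac12\quad(\sigma'\ne\sigma). \tag{12}$$

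These inequalities are affine, so it is enough to check them on the generators of $D$. At $a_\sigma$ we have $b=s=0$ and $\sigma_j\xi_j=\beta$. At the other points $a_{\sigma'}$ we have $b\in[1/2,2]$, $s=0$ and $\sigma_j\xi_j\ge-\beta$. On the ball we have $b,s\in[1/2,3/2]$ and $\sigma_j\xi_j\ge-r$. This proves (12).

By (11) and (12), for $x\in D$,

$$b\le\tfrac18\ \text{ and }\ s\le30m\quad\Rightarrow\quad\sigma_j\xi_j\ge\beta/4\ \text{ for all }j. \tag{13}$$

### 4.2 Hiding the Vertex

Let

$$S(\alpha,\kappa)=\alpha+\tfrac12(\kappa-\alpha)_+^2 .$$

This function is convex, has a Lipschitz gradient, and equals $\alpha$ when $\kappa\le\alpha$. For $\alpha\ge0$ and $\kappa\le1/2$, its partial derivatives satisfy $S_\alpha\in[1/2,1]$ and $S_\kappa\in[0,1/2]$.

Fix $\bar b\in(0,1/8)$ and $0<\omega<\min\{m^2/4,\ \beta^2/64\}$. Put $P_j=(\beta/4-\sigma_j\xi_j)_+^2$ and define

$$\chi_{T+1}=\omega(b-\bar b)_+^2,\qquad \chi_j=\omega\,S(P_j,\chi_{j+1})\quad(j=T,\dots,1),\qquad \chi=\chi_1 .$$

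**Lemma 4.1** (Properties of $\chi$) *The function $\chi$ is continuously differentiable, and the following hold.*

*(i) On $D$, it is convex, $0\le\chi\le4\omega$, $\|\nabla\chi\|\le4\omega$, and $\nabla\chi$ is $12\omega$-Lipschitz.*

*(ii) If $\sigma_j\xi_j\le0$ at $x\in D$, then the germ of $\chi$ at $x$ is determined by $\sigma_1,\dots,\sigma_j$.*

*(iii) If $x\in D$, $b\le1/8$ and $s\le30m$, then $\chi(x)=\psi(b)$. Here $\psi(b)$ is a positive multiple of $(b-\bar b)_+^{q}$ with $q=2^{T+1}$, and $\psi(b)\le4\omega$ for $b\le2$.*

***Proof*** (i) We prove these properties for all $\chi_j$ by downward induction. They are clear for $\chi_{T+1}$. On $D$, the function $P_j$ is convex, $P_j\le2$, $\|\nabla P_j\|\le5/2$, and $\nabla P_j$ is $2$-Lipschitz. Convexity and monotonicity of $S$ show that $\chi_j$ is convex, and clearly $0\le\chi_j\le4\omega$. Moreover,

$$\nabla\chi_j=\omega\big((1-\lambda)\nabla P_j+\lambda\nabla\chi_{j+1}\big),\qquad \lambda=(\chi_{j+1}-P_j)_+\in[0,1/2].$$

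The function $\lambda$ is $3$-Lipschitz, and $\|\nabla\chi_{j+1}-\nabla P_j\|\le3$. Hence $\|\nabla\chi_j\|\le4\omega$, and the Lipschitz constant of $\nabla\chi_j$ is at most $\omega(2+9)$.

(ii) At such a point, $P_j\ge\beta^2/16>4\omega\ge\chi_{j+1}$. Therefore $\chi_j=\omega P_j$ in a neighbourhood of it.

(iii) By (13), all $P_j$ vanish, so $\chi_j=\omega\chi_{j+1}^2/2$ for every $j\le T$. □

**Lemma 4.2** (The vertex is not found) *Let $E$ be a fixed function of two variables. Suppose that, for each $\sigma$, the function $f_\sigma$ equals $E(s,\chi)$ near every point of $D$ with $b_\sigma\ge1/8$. Then, for every feasible method with $N$ queries, there is a $\sigma$ such that the output for $f_\sigma$ satisfies $b_\sigma(x_{N+1})\ge1/8$ with probability at least $1/2$.*

***Proof*** Fix the random seed of the method and draw $\sigma$ uniformly. Treat the output as query number $N+1$.

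We simulate the method as follows. Given a query $(s,\xi,w)$, read the previously unread signs of $\sigma$ in order until one satisfies $\sigma_j\xi_j\le0$. Answer with the germ of $E(s,\chi)$, which is determined by the signs read, by Lemma 4.1(ii). Abort as soon as $T/2$ signs have been read.

At every moment the unread signs are independent and uniform. Each sign that is read therefore completes the current answer with conditional probability at least $1/2$. The expected number of signs read is thus at most $2(N+1)=T/8$. By Markov's inequality, the simulation aborts with probability at most $1/4$.

By (12), a given query satisfies $b_\sigma<1/8$ for at most one $\sigma$. At least $T/2$ signs are unread when the query is chosen. Hence the probability that some simulated query has $b_\sigma<1/8$ is at most $(N+1)2^{-T/2}<1/4$.

Outside these two events, the simulation coincides with the true run and $b_\sigma(x_{N+1})\ge1/8$. Averaging over the seed and then selecting $\sigma$ completes the proof. □

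### 4.3 Functions Satisfying Condition A

***Proof of Theorem 4.1(a)*** Take $\bar b=m/2$ and

$$f_\sigma=\chi-\frac{(m-b)_+^2}{2m}.$$

On $D\cap\{b\ge m\}$ this function equals $\chi$, so it is convex and nonnegative.

On $D\cap\{b\le m\}$ we have $s\le3m$ by (12). Lemma 4.1(iii) gives $f_\sigma=\psi(b)-(m-b)^2/(2m)$ there. The derivative of this expression in $b$ is positive on $[0,m]$, so $f_\sigma$ is pseudo-convex on this part too. By Lemma 2.1, it is pseudo-convex on $D$.

The gradient norm of $f_\sigma$ is at most $2$ on $D$. Its second term is concave, so Condition A holds with constant $6\omega$. For small $\omega$ we therefore have $\frac\gamma2f_\sigma\in\mathcal A(\mu,\gamma)$.

Finally, $f_\sigma(a_\sigma)=-m/2$. By Lemma 4.2, for some $\sigma$ the error on $\frac\gamma2f_\sigma$ is at least $\gamma m/4$ with probability at least $1/2$. The claim follows from (11). □

### 4.4 Functions with a Lipschitz Gradient

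The next construction reverses the proof of Theorem 2.1. The objective is negative in a layer of thickness of order $m$. Its slope across the layer is about $m/v$ at distance $v$ from the hidden vertex, and this slope grows until $v$ is of order $\sqrt m$. The resulting depth is of order $m^{3/2}$.

Take $\bar b=1/32$ and define

$$v=\sqrt m+8b,\qquad H(v)=m\big(29-28(1-v)_+^2\big),\qquad K(v)=\frac{m(1-v^3)_+^2}{v},$$

$$u=s-H(v),\qquad f_\sigma=S(u_+^2,\chi)+uK(v). \tag{14}$$

The function $f_\sigma$ is continuously differentiable on the neighbourhood $\{v>0\}$ of $D$. For $0<v<1$, differentiation gives

$$K'=-\frac{m(1-v^3)(1+5v^3)}{v^2},\qquad K''=\frac{m(2-4v^3+20v^6)}{v^3},\qquad \frac{2K'^2}{K}-K''=m(24+30v^3). \tag{15}$$

**Lemma 4.3** (Smoothness) *The gradient of (14) is $L_0$-Lipschitz on $D$, where $L_0$ is an absolute constant.*

***Proof*** On $D$, the functions $u$, $u_+^2$ and $\chi$ have values, gradients and gradient Lipschitz constants bounded by absolute constants. The same is then true of $S(u_+^2,\chi)$.

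The second term of (14) has the gradient $K\nabla u+uK'\nabla v$, where $\nabla v$ is constant and has norm $8$. Along any segment in $D$, this gradient is absolutely continuous. Almost everywhere, its derivative is bounded by an absolute multiple of $K+|K'|+|uK''|$. By (15),

$$K\le m/v,\qquad |K'|\le2m/v^2,\qquad |K''|\le18m/v^3 .$$

We also have $0\le s\le3b\le v$ and $0<H\le29m\le\sqrt m\le v$, so $|u|\le v$. Since $v^2\ge m$, all three quantities are bounded by absolute constants. □

**Lemma 4.4** (Pseudo-convexity) *The function (14) is pseudo-convex on $D$.*

***Proof*** On $D\cap\{v\ge1\}$ we have

$$f_\sigma=S\big((s-29m)_+^2,\chi\big), \tag{16}$$

which is convex. By Lemma 2.1, it remains to consider $D\cap\{v\le1\}$.

*Part 1. Reduction to two variables.* On this part, $b\le1/8$. If $s\le30m$, then $\chi=\psi(b)$. If $s>30m$, then $u_+^2>m^2>4\omega$, so replacing $\chi$ by $\psi(b)$ does not change $S(u_+^2,\chi)$. In both cases $f_\sigma=F(s,v)$, where

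$$F(s,v)=C(u,v)+uK(v),\qquad C(u,v)=S\Big(u_+^2,\ \psi\big(\tfrac{v-\sqrt m}{8}\big)\Big),\qquad u=s-H(v).$$

Since $(s,v)$ is an affine function of $x$, it suffices to prove that $F$ is pseudo-convex on the strip $\mathbb R\times(0,1]$. The function $C$ is convex in $(u,v)$, and

$$C_v\ge0,\qquad C_u\ge u\ \text{ for }u\ge0,\qquad C_u=0\ \text{ for }u\le0 .$$

*Part 2. Convexity of the Lebesgue sets.* Fix a level $t\in\mathbb R$. For $0<v<1$, the expression $C(u,v)+uK(v)$ has derivative at least $K(v)>0$ in $u$. Hence it equals $t$ at a unique point $u=U(v)$, and $U$ is continuous. In the open strip, the set $\{F\le t\}$ is $\{s\le H(v)+U(v)\}$. We show that $H+U$ is concave.

Fix $v_0\in(0,1)$. Put $u_0=U(v_0)$, $A=C_u(u_0,v_0)$ and $B=C_v(u_0,v_0)$. Bounding $C$ from below by its tangent plane gives

$$U(v)\le V(v):=\frac{u_0\big(A+K(v_0)\big)-B(v-v_0)}{A+K(v)},$$

with equality at $v_0$. Let $W=1/(A+K(v_0))$. With all derivatives taken at $v_0$,

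$$V''=u_0W\big(2K'^2W-K''\big)+2BK'W^2 .$$

The last term is nonpositive, because $B\ge0$ and $K'\le0$. There are two cases for the first term.

- If $u_0\ge0$, then $u_0W\le1$ and $W\le1/K$. By (15), the first term is at most $54m$.
- If $u_0<0$, then $A=0$ and $W=1/K$. By (15), the first term is negative.

Since $H''=-56m$, we obtain $(H+V)''(v_0)<0$ in both cases.

Thus, at every point, $H+U$ is touched from above by a smooth function whose second derivative at that point is negative. This implies concavity. Indeed, otherwise $H+U$ minus some affine function would have an interior local minimum. The touching function minus the same affine function would have one too, which is impossible.

Hence $F$ is quasi-convex on the open strip and, by continuity, on $\mathbb R\times(0,1]$.

*Part 3. Strictness.* Let $z=(s,v)$ and $z'=(s',v')$ lie in the strip, with $F(z')<F(z)$.

Suppose first that $F_s(z)>0$. For small $\lambda>0$, the point $z'+(\lambda,0)$ also has a smaller value than $z$. Quasi-convexity then gives

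$$\langle\nabla F(z),z'-z\rangle\le-\lambda F_s(z)<0 .$$

Otherwise, $F_s(z)=C_u+K=0$, which means that $v=1$ and $u\le0$. Then $z$ minimizes $F$ on the line $v=1$, so $v'<1$. Since $H'(1)=K'(1)=0$, we have

$$F_v(z)=\tfrac18\psi(b)\psi'(b)>0,\qquad\text{where } b=\tfrac{1-\sqrt m}{8}>\bar b .$$

Again $\langle\nabla F(z),z'-z\rangle<0$. □

***Proof of Theorem 4.1(b)*** By Lemmas 4.3 and 4.4, $(L/L_0)f_\sigma\in\mathcal L(L)$. If $b\ge1/8$, then $v>1$. Near such a point $f_\sigma$ is given by (16), so it is nonnegative and Lemma 4.2 applies.

At the vertex $a_\sigma$ we have $\chi=0$, $v=\sqrt m$, $u\le-m$ and $K(v)\ge\sqrt m/2$. Hence $f_\sigma(a_\sigma)\le-m^{3/2}/2$. For some $\sigma$, the error on $(L/L_0)f_\sigma$ is therefore at least $Lm^{3/2}/(2L_0)$ with probability at least $1/2$. The claim follows from (11). □

***Remark 4.1*** (The inner ball is needed) Take $N\ge36$ and $r=R/\sqrt N$ in Theorem 4.1. The lower bounds become $c\gamma R$ and $cLR^2$. Hence no error bound that is independent of both the dimension and $r$ tends to zero on these classes.

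***Remark 4.2*** (Pseudo-convexity on an open set) In [1], pseudo-convexity is defined on an open convex set. Theorem 4.1 remains true under that convention. Shrink $D$ toward the center of its inner ball by a factor close to $1$, and rescale. The functions above are pseudo-convex on the interior of the original set, which contains the new one, and their minimal values change arbitrarily little.

## 5 Conclusions

For functions that are pseudo-convex only on the feasible set, we determined the worst-case dimension-free error of feasible methods up to absolute constants, in the range $R\ge6r$ and $N\ge R^2/r^2$. It has order $N^{-3/4}$ when the gradient is Lipschitz and order $N^{-1/2}$ under Condition A with a bounded gradient. The lower bound on the curvature, which the usual analysis of CGM does not use, therefore changes the complexity of the problem. One adaptive algorithm attains both rates.

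Two questions remain open here. We do not know how far the $O(N^2)$ linear subproblems can be reduced while keeping the optimal number of evaluations. Also, our lower bounds concern specially constructed sets, and particular sets such as balls or simplices may admit faster rates.

## References

1. Gabidullina, Z.R.: Adaptive conditional gradient method. J. Optim. Theory Appl. **183**, 1077–1098 (2019)
2. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Q. **3**, 95–110 (1956)
3. Mangasarian, O.L.: Pseudo-convex functions. J. Soc. Ind. Appl. Math. Ser. A Control **3**, 281–290 (1965)
4. Martínez-Rubio, D.: Smooth quasar-convex optimization with constraints. arXiv:2510.01943 (2025)
5. Khademi, A., Silveti-Falls, A.: Adaptive conditional gradient descent. arXiv:2510.11440 (2025)
6. Díaz Millán, R., Ferreira, O.P., Ugon, J.: Frank–Wolfe algorithm for star-convex functions. arXiv:2507.17272 (2025)
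7. Rector-Brooks, J., Wang, J.-K., Mozafari, B.: Revisiting projection-free optimization for strongly convex constraint sets. arXiv:1811.05831 (2018)
8. Lacoste-Julien, S.: Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345 (2016)
9. Nesterov, Yu.E.: Minimization methods for nonsmooth convex and quasiconvex functions. Ekon. Mat. Metody **20**, 519–531 (1984) (in Russian)
10. Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. **90**, 1–25 (2001)
11. Hu, Y., Li, J., Yu, C.K.W.: Convergence rates of subgradient methods for quasi-convex optimization problems. arXiv:1910.10879 (2019)
12. Hazan, E., Levy, K.Y., Shalev-Shwartz, S.: Beyond convexity: stochastic quasi-convex optimization. In: Advances in Neural Information Processing Systems, vol. 28 (2015)
13. Giang-Tran, K.-H., Shafiee, S., Ho-Nguyen, N.: Auto-conditioned Frank–Wolfe algorithms. arXiv:2605.15512 (2026)
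14. Lan, G., Zhou, Y.: Conditional gradient sliding for convex optimization. SIAM J. Optim. **26**, 1379–1409 (2016)
15. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complex. **31**, 1–14 (2015)
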